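# No finite monotone first-order line search globalizes Newton's method for strictly convex $C^2$ functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Newton's method in $n\ge 2$ variables with an arbitrary line search that never increases the objective and uses finitely many function values and gradients per iteration. Hessians are evaluated only at the iterates. The line search may be randomized and may have unlimited memory. Suppose that it yields convergence for smooth strongly convex functions. We construct a strictly convex $C^2$ function, with a minimizer and a bounded Hessian, on which it fails: from almost every starting point and with probability one, all Newton steps are well defined and the iterates converge to a non-stationary point. The same holds for every continuous, rotation- and scale-invariant descent direction that is computed from the gradient and the Hessian and violates the angle condition. For such directions and line searches, the angle condition is therefore necessary as well as sufficient for a global convergence guarantee on this class of functions.

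**Keywords** Newton's method · Line search · Angle condition · Randomized algorithms · Convex minimization

**Mathematics Subject Classification** Primary 90C25; Secondary 49M15, 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$, $n\ge2$, be a strictly convex $C^2$ function that has a minimizer. Steepest descent with a Wolfe line search finds this minimizer from any starting point. Jarre and Toint [5] showed that Newton's method can miss it, even though the Hessian is positive definite at every iterate. One of their examples relies on a deliberately unlucky choice among the Wolfe steps. The other uses exact line searches from one particular starting point. This leaves a basic question open. Can the difficulty be removed by a better line search, by random step lengths or by a random starting point, or must the Newton direction itself be modified?

We answer this question for all line searches that are *finite*, *monotone* and of *first order*. These are the procedures that choose a step after finitely many evaluations of $f$ and $\nabla f$ and never increase $f$. Every such procedure that works for smooth strongly convex functions fails on some strictly convex $C^2$ function, from almost every starting point and with probability one. The function depends on the procedure, but one function serves for any countable family of procedures. The proof uses little about the Newton direction, and it yields a converse of Zoutendijk's convergence theorem for continuous directions that are invariant under rotations and changes of units.

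In [5, Sect. 4] the Hessian is changed at a single sequence of iterates while the gradient there is kept fixed. This cannot be done for random iterates, because the gradient on a set of positive measure determines the Hessian almost everywhere on that set. Hence the data seen by the line search must change, and a procedure working in exact arithmetic may react to arbitrarily small changes. We hide the changes behind a small random convex function. We then build nested open sets that every convergent run must enter, and we alter the Hessian at most of the points of first entry. The altered Newton directions are so nearly tangent to the level sets that all later steps are confined to a small ellipsoid.

## 2 Known results and the class of line searches

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbb S_{++}$ is the set of symmetric positive definite matrices. Let $\mathcal F$ be the class of strictly convex $C^2$ functions on $\mathbb R^n$ that have a minimizer and a bounded Hessian. Such functions have bounded level sets. Let $\mathcal S$ consist of those $f\in\mathcal F$ that are $C^\infty$ and satisfy $\nabla f(0)=0$ and $\nabla^2f\succeq mI$ for some $m>0$.

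A *direction rule* is a continuous map $D$ that assigns to each $g\neq0$ and $H\in\mathbb S_{++}$ a unit vector with $g^TD(g,H)<0$, such that

$$D(aQg,\;bQHQ^T)=Q\,D(g,H)\qquad\text{for all } a,b>0 \text{ and all orthogonal } Q. \tag{1}$$

The rule satisfies the *angle condition* if, for some $\gamma>0$,

$$g^TD(g,H)\le-\gamma\|g\|\qquad\text{for all } g\ne0,\ H\in\mathbb S_{++}. \tag{2}$$

Newton's rule $D(g,H)=-H^{-1}g/\|H^{-1}g\|$ violates (2). Indeed, every unit vector $u$ with $g^Tu<0$ is the Newton direction for the positive definite matrix $H=I-uu^T+gg^T/|g^Tu|$. The directions $-H^{-p}g$ with $p>0$ are further examples.

**Line Search Algorithm:**

1. Take a starting point $x^{(0)}$ and put $k:=0$.
2. Evaluate $g:=\nabla f(x^{(k)})$ and $H:=\nabla^2f(x^{(k)})$. Stop if $g=0$. Put $u^{(k)}:=D(g,H)$ if $H\in\mathbb S_{++}$, and $u^{(k)}:=-g/\|g\|$ otherwise.
3. Evaluate $f$ and $\nabla f$ at finitely many points of $\mathbb R^n$, and select $\alpha_k\in\mathbb R$.
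4. Put $x^{(k+1)}:=x^{(k)}+\alpha_ku^{(k)}$, increase $k$ and return to Step 2.

The *seed* $\omega\in\mathbb R^n\times[0,1]$ consists of $x^{(0)}$ and a uniform random number, which supplies all random choices. A *line search* is any specification of Step 3 with two properties:

- Every decision is a Borel function of the seed and of all values received so far.
- For $f\in\mathcal F$, every selected step satisfies $f(x^{(k+1)})\le f(x^{(k)})$.

The number of evaluations need not be bounded in advance, and the trial points need not lie on the search line. A line search *solves* $f$ if, for almost every seed, the iterates converge to the minimizer or stop there.

Zoutendijk's theorem [10, Theorem 3.2] states that

$$\sum_k\big(\nabla f(x^{(k)})^Tu^{(k)}\big)^2<\infty \tag{3}$$

if $f$ is bounded below, $\nabla f$ is Lipschitz continuous, and all steps satisfy the Wolfe conditions with fixed constants $0<c_1<c_2<1$. A Wolfe step can be found with finitely many evaluations by bracketing and bisection. Under (2), a Wolfe line search therefore solves every $f\in\mathcal F$. For Newton's rule it solves every $f\in\mathcal S$, since the Hessians then have bounded condition numbers. The same is true of Armijo backtracking.

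More recent global convergence results for Newton's method assume strong convexity, or they bound the variation of the Hessian relative to the Hessian itself [4, 6, 11]. Byrd et al. [3] exclude convergence of Wolfe iterates to a point where the Hessian has rank $n-1$ and the gradient lies outside its range. Mascarenhas [7, 8] gives examples of divergence and of false convergence without convexity, and [5] gives strictly convex examples. Bolte and Pauwels [2] construct a smooth convex function with a non-convergent Newton flow. Each of these counterexamples concerns particular step lengths. The following result concerns all line searches in the above sense.

**Theorem 1** *Let $n\ge 2$ and let $D$ be a direction rule that violates (2), for instance Newton's rule. Consider any line search, as defined above, that solves every function in $\mathcal S$. Then there is an $f\in\mathcal F$ with minimizer $0$, whose Hessian is positive definite outside a compact totally disconnected set, such that for almost every seed:*

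1. *the algorithm generates infinitely many iterates, and $\nabla^2f$ is positive definite at each of them;*
2. *the iterates converge to a point $\bar x$ with $\nabla f(\bar x)\ne0$.*

Since $\mathcal S\subset\mathcal F$, Theorem 1 and (3) give the following characterization.

**Corollary 2** *A direction rule admits a line search, as defined above, that solves every $f\in\mathcal F$ if and only if it satisfies the angle condition (2).*

The minimizer in Theorem 1 is the origin, so even a line search that is told the solution fails. A random choice among countably many line searches is again a line search. Hence a single $f$ defeats all members of any countable family of line searches that solve the functions in $\mathcal S$.

Sections 3–5 prove Theorem 1. Besides the perturbation idea of [5], the proof draws on three known ideas. Building a function in response to an algorithm is the resisting oracle technique [9]. The Gaussian conditioning in Lemma 3 is standard in information-based complexity [12]. Lemma 7 is a convex relative of Alberti's theorem [1] on prescribing a derivative outside a set of small measure.

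## 3 Hiding a perturbation from the line search

Fix $D$ and a line search as in Theorem 1. Give $x^{(0)}$ the standard normal distribution, so that the seed is a random variable whose law has the same null sets as Lebesgue measure. All objective functions in Sects. 3–5 have gradient zero at the origin.

We split all evaluations into scalar *queries* $q=(z,\beta)$, where $z\in\mathbb R^n$ and $\beta$ is a multi-index with $|\beta|\le2$. The answer to $q$ is $f[q]:=\partial^\beta f(z)$. A query is *admissible* unless $z=0$ and $|\beta|=1$.

The answer to a repeated or inadmissible query is known beforehand. We replace such a query by a request for a function value at a new point, and we let a run that has stopped continue with such requests. This does not change the iterates. Every run now consists of infinitely many distinct admissible queries, one per *round*.

A *record* $r=(\omega,a)$, with $a\in\mathbb R^N$ and $N\ge0$, consists of a seed and $N$ answers. It determines, by Borel maps, the list $\mathbf q(r)$ of the $N$ queries answered so far and the iterate $x(r)$ that is current when the next query is posed. The record occurs in the run on $f$ with seed $\omega$ if and only if

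$$a=f[\mathbf q(r)]. \tag{4}$$

An *event* is a Borel set of records, none of which is a proper initial part of another. A run *realizes* an event if one of its records belongs to it.

For an open set $V$, let $E(V)$ be the event consisting of the records at which the current iterate lies in $V$ for the first time. Second derivatives are requested only at the current iterate. Hence

$$\text{no record in } E(V) \text{ contains a second derivative at a point of } V. \tag{5}$$

**Lemma 3** *There is a random $C^\infty$ function $\xi$, independent of the seed, with*

$$|\xi(0)|\le1,\qquad \nabla\xi(0)=0,\qquad 0\preceq\nabla^2\xi\preceq I, \tag{6}$$

*which has the following property. For each $\eta>0$ and each list $\mathbf q$ of $N$ distinct admissible queries there is a continuous function $p_{\eta,\mathbf q}$ on $\mathbb R^N$ such that, for every $T\in\mathcal S$, the record of length $N$ of the run on $T+\eta\xi$ has the density*

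$$r=(\omega,a)\;\mapsto\; p_{\eta,\mathbf q(r)}\big(a-T[\mathbf q(r)]\big) \tag{7}$$

*with respect to the product of the law of the seed and Lebesgue measure.*

*Proof* Put $\|v\|_*:=\sup_x\max\{|v(x)|,\|\nabla v(x)\|,\|\nabla^2v(x)\|\}$. For multi-indices $\lambda$ with $|\lambda|\neq1$, let $\varphi_\lambda(x):=x^\lambda e^{-\|x\|^2}$. Choose $c_\lambda>0$ such that $\sum c_\lambda\|\varphi_\lambda\|_*<\frac12$ and $\sum c_\lambda\sup|\partial^\beta\varphi_\lambda|<\infty$ for every $\beta$. With independent standard normal variables $Y_\lambda$, define

$$\zeta:=\sum_\lambda c_\lambda Y_\lambda\varphi_\lambda,\qquad \xi(x):=\zeta(x)+\tfrac14\|x\|^2 .$$

After discarding a null set, $\zeta$ is $C^\infty$ and $\nabla\zeta(0)=0$. We first consider this Gaussian law and then reweight it to obtain (6).

By Hermite interpolation, distinct admissible queries are linearly independent functionals on the span of the $\varphi_\lambda$. For a fixed list $\mathbf q$, the vector $b=\eta\xi[\mathbf q]$ therefore has a nondegenerate normal density $\pi_{\mathbf q}(b)$. Given $b$, the function $\zeta$ is distributed as $\zeta_{\mathbf q}+L_{\mathbf q}(b)$. Here $\zeta_{\mathbf q}$ is a centered Gaussian function, and $L_{\mathbf q}$ is an affine map into the functions of finite norm $\|\cdot\|_*$.

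The same formulas hold in a run with a fixed seed, with $\mathbf q=\mathbf q(r)$ and $b=a-T[\mathbf q(r)]$. This follows by induction on $N$. Given the first $N$ answers, the next query is a fixed functional, so conditioning on its answer is the same Gaussian computation as for a list fixed in advance.

Now let $\psi(\zeta):=\max\{0,\frac12-\|\zeta\|_*\}$. This function is bounded and continuous, and $\mathbb E\psi(\zeta)>0$ because $\mathbb E\|\zeta\|_*<\frac12$. Reweight the law of $\zeta$ by $\psi/\mathbb E\psi$. Then (6) holds, and so does (7) with

$$p_{\eta,\mathbf q}(b)=\pi_{\mathbf q}(b)\,\frac{\mathbb E\,\psi\big(\zeta_{\mathbf q}+L_{\mathbf q}(b)\big)}{\mathbb E\,\psi(\zeta)},$$

where both expectations are Gaussian. This expression is continuous in $b$. ∎

Note that $T+\eta\xi\in\mathcal S$ whenever $T\in\mathcal S$. Let $P_{T,\eta}(E)$ be the probability, over the seed and $\xi$, that the run on $T+\eta\xi$ realizes $E$. The next lemma requires no continuity of the line search.

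**Lemma 4** *Let $E$ be an event and $\eta>0$. Let $T,T^1,T^2,\ldots\in\mathcal S$ satisfy $T^l[q]\to T[q]$ for every query $q$ that is answered in some record of $E$. Then*

$$\sup_{E'\subset E}\big(P_{T,\eta}(E')-P_{T^l,\eta}(E')\big)\to0\qquad(l\to\infty),$$

*where $E'$ ranges over the Borel subsets of $E$.*

*Proof* Let $p$ and $p_l$ be the densities (7) for $T$ and $T^l$, on records of all lengths. Then $p_l\to p$ pointwise on $E$. The supremum is at most $\int_E\max\{p-p_l,0\}$. This tends to zero by dominated convergence, since $\int_Ep=P_{T,\eta}(E)\le1$. ∎

**Lemma 5** *Let $T\in\mathcal S$, $\eta>0$, and let $V$ be an open neighborhood of $0$. With probability one, the run on $T+\eta\xi$ enters $V$, and its first iterate in $V$ is not $0$.*

*Proof* The line search solves every realization of $T+\eta\xi$, so the run enters $V$ almost surely by Fubini's theorem.

Almost surely $x^{(0)}\ne0$. The origin can then be reached only from an iterate $z\neq0$ whose gradient $g$ and Hessian $H$ satisfy $D(g,H)=\pm z/\|z\|$. For fixed $z$, these pairs $(g,H)$ form a Lebesgue null set. Indeed, by (1), $D$ maps the finite measure with density $\exp(-\|g\|^2-\operatorname{tr}H^2)$ to a rotation-invariant measure on the unit sphere, which has no atoms since $n\ge2$.

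The point $z$ is determined by the seed and the answers that precede the first query at $z$. The independent entries of $g$ and $H$ are distinct answers that come after these. There are countably many possibilities for the rounds concerned, and for each of them Fubini's theorem shows that the records in question form a null set. By (7) they occur with probability zero. ∎

To pass to a limit function we need events that are closed under limits. Call an event $K$ *compact* if it involves finitely many lengths, its records of each length form a compact set, and $r\mapsto(x(r),\mathbf q(r))$ is continuous on $K$. By Lusin's theorem, every event $E$ contains compact events whose probability under $P_{T,\eta}$ is arbitrarily close to that of $E$.

**Lemma 6** *Let $K$ be a compact event, and let $f_l\to f$ locally uniformly together with the first and second derivatives. Fix a seed. If the run on $f_l$ realizes $K$ for infinitely many $l$, then so does the run on $f$.*

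*Proof* Along a subsequence, the realized records $r_l=(\omega,a_l)$ have the same length and converge to some $r=(\omega,a)\in K$. Then $\mathbf q(r_l)\to\mathbf q(r)$, so $a=\lim f_l[\mathbf q(r_l)]=f[\mathbf q(r)]$. This is (4). ∎

## 4 Prescribing the Hessian

The next lemma lowers the Hessian to a desired target on most of a given measure. It preserves convexity and hardly changes the function and its gradient. It is essential that the constant in part (a) does not depend on the condition number of the Hessian. We write $Jv(x):=(\nabla v(x),\nabla^2v(x))$.

**Lemma 7** *For each $\epsilon\in(0,1)$ there is a constant $C(\epsilon)\ge1$, depending only on $\epsilon$ and $n$, with the following property. Let $T\in\mathcal S$, let $V$ be a bounded open neighborhood of $0$, and let $\nu$ be a probability measure on $V\setminus\{0\}$. Let $\mathcal O\subset\mathbb R^n\times\mathbb S_{++}$ be open, and assume that*

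$$\text{for each } x\in V \text{ there is an } A\prec\nabla^2T(x) \text{ with } (\nabla T(x),A)\in\mathcal O. \tag{8}$$

*Then for every $h>0$ there are a $C^\infty$ function $\delta$ with compact support in $V$ and a set $G$ such that:*

*(a) $T+\delta\in\mathcal S$, $\;|\delta|\le h$, $\;\|\nabla\delta\|\le h$, and $\|\nabla^2\delta\|\le C(\epsilon)\sup_V\|\nabla^2T\|$;*

*(b) $G$ is a finite union of open ellipsoids of diameter less than $h$, whose closures are disjoint and lie in $V\setminus\{0\}$, and $\nu(G)>1-\epsilon$;*

*(c) $J(T+\delta)(x)\in\mathcal O$ for all $x\in G\cup\{0\}$.*

*Proof* By Vitali's covering theorem, the open unit cube contains finitely many disjoint closed balls of total volume greater than $1-\epsilon/2$. Call the concentric open balls with $\tau$ times the radii their *cores*. Fix $\tau<1$ so that the cores still have total volume greater than $1-\epsilon/2$, and extend this packing periodically to $\mathbb R^n$.

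Let $\chi$ be a convex nondecreasing $C^\infty$ function that is constant on $(-\infty,\tau^2/2]$ and satisfies $\chi(t)=t$ for $t\ge\frac12$. Define

$$\sigma(y):=\chi\big(\tfrac12\|y\|^2\big)-\tfrac12\|y\|^2,\qquad C(\epsilon):=\max\|\nabla^2\sigma\| .$$

For $R\in\mathbb S_{++}$, $c\in\mathbb R^n$ and $t>0$, consider the perturbation

$$x\mapsto t^2\sigma\big(R^{1/2}(x-c)/t\big). \tag{9}$$

It is supported in the ellipsoid $\|R^{1/2}(x-c)\|\le t$, and its gradient vanishes at $c$. Its Hessian has norm at most $C(\epsilon)\|R\|$, is $\succeq-R$ everywhere, and equals $-R$ on the core $\|R^{1/2}(x-c)\|<\tau t$. For fixed $R$, the perturbation and its gradient tend to zero uniformly as $t\to0$.

Given $x_0\in V$, take $A$ from (8) and put $R:=\nabla^2T(x_0)-A$. Then $0\prec R\prec\nabla^2T(x_0)$. On a sufficiently small closed ball $B\subset V$ around $x_0$ we have $(\nabla T(x),\nabla^2T(x)-R)\in\mathcal O$. Suppose that (9) is added to $T$, with its ellipsoid inside $B$ and with $t$ below a threshold depending on $B$ and $R$. Then the Hessian stays positive definite, and the pair of gradient and Hessian lies in $\mathcal O$ throughout the core.

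Choose finitely many such balls $B_1,\dots,B_L\subset V\setminus\{0\}$, with matrices $R_1,\dots,R_L$, whose boundaries are $\nu$-null and whose union has measure greater than $1-\epsilon/2$. The open sets $U_l:=\operatorname{int}B_l\setminus\bigcup_{j<l}B_j$ are disjoint and have the same total measure.

For each $l$, shift the periodic packing by a vector uniformly distributed in the unit cube, apply the linear map $tR_l^{-1/2}$, and keep the ellipsoids contained in $U_l$. Once $t$ is small enough, a given point of $U_l$ lies in a retained core with probability greater than $1-\epsilon/2$. By Fubini's theorem, for all small $t$ there are shifts for which the union $G$ of the retained cores satisfies

$$\nu(G)>(1-\epsilon/2)^2>1-\epsilon .$$

Let $\delta$ be the sum of the perturbations (9) belonging to the retained ellipsoids and of one more, constructed for $x_0=c=0$ and supported away from $B_1,\dots,B_L$. The supports are disjoint, and (a)–(c) hold when all the ellipsoids are small enough. ∎

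## 5 The example

Put $\epsilon_i:=2^{-i-3}$ and $C_i:=C(\epsilon_i)$. Let $T_0(x):=\frac12\|x\|^2$, let $\eta_0:=1$, and let $V_0$ be the open unit ball.

At the beginning of stage $i=0,1,2,\ldots$ we have a function $T_i\in\mathcal S$, a number $\eta_i\in(0,2^{-i}]$, open sets $V_0\supset\dots\supset V_i\ni0$, and compact events $K_j\subset E(V_j)$ for $j<i$. With

$$\Lambda_i(T,\eta):=\sum_{j<i}\big(1-P_{T,\eta}(K_j)\big),$$

we maintain the bound

$$\Lambda_i(T_i,\eta_i)\le4\sum_{j<i}\epsilon_j\le1. \tag{10}$$

Stage $i$ also produces a union of ellipsoids $G_i\subset V_i$ and a nonempty compact set $Z_i\subset G_i$. Even stages make the Hessian small on $G_i$, which keeps the later perturbations small. Odd stages make the search direction nearly orthogonal to the gradient. Each stage has four steps.

**Step A: the target.** For even $i$, let

$$\kappa_i:=\frac{2^{-i}}{C_{i+1}C_{i+2}},\qquad \mathcal O_i:=\{(g,A)\in\mathbb R^n\times\mathbb S_{++}:\ \|A\|<\kappa_i\},\qquad\bar\eta_i:=\kappa_i .$$

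For odd $i$, choose $m_i>0$ with $\nabla^2T_i\succeq m_iI$, and let

$$\ell_i:=\operatorname{dist}(Z_{i-1},\mathbb R^n\setminus G_{i-1})>0,\qquad s_i:=m_i\ell_i/4,$$

$$\mathcal U_i:=\{(g,A)\in\mathbb R^n\times\mathbb S_{++}:\ |g^TD(g,A)|<s_i\}.$$

Here $g^TD(g,A)$ is extended continuously by $0$ at $g=0$, so $\mathcal U_i$ is open. Since (2) fails, (1) shows that for every $g$ there is an $A\prec m_iI$ with $(g,A)\in\mathcal U_i$.

Measure distances between pairs of vectors and symmetric matrices by the larger of the two norms. Let $\mathcal O_i$ be the set of pairs whose distance from the complement of $\mathcal U_i$ exceeds $\theta_i$. By compactness, $\theta_i>0$ can be chosen so that for every $g$ with $\|g\|\le1+\sup_{V_0}\|\nabla T_i\|$ there is an $A\prec m_iI$ with $(g,A)\in\mathcal O_i$. Put $\bar\eta_i:=\min\{\theta_i/2,\,s_i/4\}$.

**Step B: fixing the old random term.** Let $\xi'$ be an independent copy of $\xi$. For $\eta>0$,

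$$\mathbb E\,\Lambda_i(T_i+\eta_i\xi,\ \eta)=\mathbb E\,\Lambda_i(T_i+\eta\xi',\ \eta_i),$$

because both sides equal the expected number of events $K_j$, $j<i$, that the run on $T_i+\eta_i\xi+\eta\xi'$ fails to realize. By Lemma 4 and bounded convergence, the upper limit of the right-hand side as $\eta\to0$ is at most $\Lambda_i(T_i,\eta_i)$. Hence we can choose a positive $\eta_{i+1}\le\min\{\eta_i/2,\bar\eta_i\}$ and then a realization $\xi_i$ of $\xi$ such that

$$\tilde T_i:=T_i+\eta_i\xi_i\quad\text{satisfies}\quad\Lambda_i(\tilde T_i,\eta_{i+1})\le\Lambda_i(T_i,\eta_i)+\epsilon_i. \tag{11}$$

By (6), $\nabla^2\tilde T_i\succeq\nabla^2T_i$, and $\|\nabla\tilde T_i-\nabla T_i\|\le1$ on $V_0$. Thus (8) holds for $\tilde T_i$, $V_i$ and $\mathcal O_i$, whether $i$ is even or odd.

**Step C: changing the Hessian at the first entry.** Let $\nu$ be the law of the first iterate in $V_i$ of the run on $\tilde T_i+\eta_{i+1}\xi$. By Lemma 5, this is a probability measure on $V_i\setminus\{0\}$. Apply Lemma 7 to $\tilde T_i$, $V_i$, $\nu$, $\mathcal O_i$ and $\epsilon_i$, with some $h\le\eta_{i+1}$. Denote the results by $\delta_i$ and $G_i$, and put $T_{i+1}:=\tilde T_i+\delta_i$.

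As $h\to0$, both $\delta_i$ and $\nabla\delta_i$ tend to zero, while $\nabla^2\delta_i$ vanishes outside $V_i$. For $j\le i$ we have $V_i\subset V_j$, so by (5) Lemma 4 applies to $E(V_j)$. We can therefore fix $h$ so small that

$$\Lambda_i(T_{i+1},\eta_{i+1})\le\Lambda_i(\tilde T_i,\eta_{i+1})+\epsilon_i \tag{12}$$

and

$$P_{T_{i+1},\eta_{i+1}}\big(\{r\in E(V_i):\ x(r)\in G_i\}\big)\ge\nu(G_i)-\epsilon_i>1-2\epsilon_i .$$

The second estimate uses the uniformity in Lemma 4, because $G_i$ depends on $h$. Inside the event just displayed, choose a compact event $K_i$ that still has probability greater than $1-2\epsilon_i$. Let $Z_i:=\{x(r):r\in K_i\}$, a compact subset of $G_i$. Together with (11) and (12), this gives (10) for $i+1$.

**Step D: the next open set.** For even $i$, let $V_{i+1}$ be the union of $G_i$ and an open ball around $0$. The ball is taken so small that its diameter is less than $2^{-i}$, its closure lies in $V_i\setminus\overline{G_i}$, and

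$$\|\nabla^2T_{i+1}\|<\kappa_i\quad\text{on } V_{i+1}. \tag{13}$$

This is possible by Lemma 7(c). For odd $i$, let

$$V_{i+1}:=V_i\setminus(Z_{i-1}\cap Z_i). \tag{14}$$

In both cases $V_{i+1}$ is open and contains $0$. This completes stage $i$.

**The limit function.** Define the deterministic function

$$f:=\lim_{i\to\infty}T_i=T_0+\sum_{i=0}^\infty(\eta_i\xi_i+\delta_i).$$

By (6) and Lemma 7(a), the series and its gradient converge locally uniformly. For the second derivatives, let $i$ be even. From (13) and $\eta_{i+1}\le\kappa_i$ we get $\|\nabla^2\tilde T_{i+1}\|\le2\kappa_i$ on $V_{i+1}$, and hence

$$\|\nabla^2\delta_{i+1}\|\le2C_{i+1}\kappa_i\le2\cdot2^{-i}.$$

On $V_{i+2}$ it follows that $\|\nabla^2\tilde T_{i+2}\|\le2\kappa_i+2C_{i+1}\kappa_i+\eta_{i+2}\le5C_{i+1}\kappa_i$, and hence

$$\|\nabla^2\delta_{i+2}\|\le5C_{i+1}C_{i+2}\kappa_i=5\cdot2^{-i}.$$

So the Hessians converge uniformly on $\mathbb R^n$. The function $f$ is convex and $C^2$, its Hessian is bounded, and $\nabla f(0)=0$.

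Outside $V_i$ we have $\nabla^2f\succeq\nabla^2T_i\succ0$. For even $i$, the closure of $V_{i+1}$ lies in $V_i$, and the components of $V_{i+1}$ have diameter less than $2^{-i}$. Therefore $\bigcap_iV_i$ is compact and totally disconnected. In particular it contains no segment, so $f$ is strictly convex and $f\in\mathcal F$.

**Confinement of the steps.** Let $i$ be odd and $x\in Z_{i-1}\cap Z_i$. We claim that

$$\text{a step on } f \text{ from } x \text{ ends in the ellipsoid of } G_{i-1} \text{ that contains } x. \tag{15}$$

By (14), each $\delta_j$ with $j>i$ vanishes near $x$. Since $\|x\|<1$, (6) shows that the distance between $Jf(x)$ and $JT_{i+1}(x)$ is at most $\sum_{j>i}\eta_j\le2\eta_{i+1}\le\theta_i$. As $JT_{i+1}(x)\in\mathcal O_i$, we obtain $Jf(x)\in\mathcal U_i$. The search direction $u$ at $x$ thus satisfies $|\nabla f(x)^Tu|<s_i$.

Put $e:=\sum_{j\ge i}\delta_j$. Then $\nabla^2(f-e)\succeq m_iI$ and $\|\nabla e\|\le2\eta_{i+1}\le s_i/2$. For $\alpha\ne0$ this gives

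$$f(x+\alpha u)-f(x)\ \ge\ \alpha\nabla f(x)^Tu+\frac{m_i}2\alpha^2-s_i|\alpha|\ >\ \frac{m_i}{2}\,|\alpha|\,\big(|\alpha|-\ell_i\big).$$

A step that does not increase $f$ is therefore shorter than $\ell_i$. The open ball of radius $\ell_i$ around $x$ is a connected subset of $G_{i-1}$, which proves (15).

**Behavior of the iterates.** For every realization of $\xi$, the functions $T_i+\eta_i\xi$ converge to $f$ as required in Lemma 6. That lemma, Fatou's lemma and (10) yield

$$\sum_{j=0}^\infty\operatorname{Prob}\big(\text{the run on } f \text{ does not realize } K_j\big)\le\liminf_{i\to\infty}\Lambda_i(T_i,\eta_i)\le1 .$$

By the Borel–Cantelli lemma, for almost every seed the run on $f$ realizes $K_j$ for all $j$ from some index $j_0$ on. Fix such a seed. For $j\ge j_0$, let $N_j$ be the number of rounds after which the current iterate first lies in $V_j$. This iterate, denoted by $w_j$, lies in $Z_j$.

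Let $j\ge j_0$ be even. Since $w_j\in G_j\subset V_{j+1}\subset V_j$, the point $w_j$ is also the first iterate in $V_{j+1}$. Hence $w_j\in Z_j\cap Z_{j+1}$. By (14), $w_j\notin V_{j+2}$, so $N_{j+2}>N_j$ and the run takes at least one step between these two times. The run therefore has infinitely many iterates. Each of them precedes some $w_j$ and so lies outside $V_j$, where $\nabla^2f$ is positive definite.

Let $W_j$ be the ellipsoid of $G_j$ that contains $w_j$. By (14), every point of $W_j$ lies in $V_{j+2}$ or in $Z_j\cap Z_{j+1}$. Repeated use of (15) shows that all iterates from $w_j$ up to and including $w_{j+2}$ lie in $W_j$.

The ellipsoid $W_{j+2}$ is a connected subset of $V_{j+1}$, and it meets the component $W_j$ of $V_{j+1}$ at $w_{j+2}$. Thus $W_{j+2}\subset W_j$, and all iterates from $w_j$ on lie in $W_j$. The diameters of these ellipsoids tend to zero, so the iterates converge to a point $\bar x\in\overline{W_j}$. By Lemma 7(b), $\bar x\ne0$. The origin is the only stationary point of $f$, so $\nabla f(\bar x)\neq0$. This proves Theorem 1. ∎

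## 6 Using Hessians in the line search

The restriction of Step 3 to function values and gradients cannot be dropped from Theorem 1. In the plane, good Wolfe steps exist for the functions just constructed, and they can be recognized from the Hessian at the trial point.

**Proposition 8** *Let $n=2$ and let $D$ be Newton's rule. There is a deterministic procedure for Step 3 that also evaluates Hessians, at finitely many trial points per iteration, with the following property. Let $f\in\mathcal F$, and suppose that the set where $\nabla^2f$ is singular contains no segment. Then the iterates converge to the minimizer, or stop there, from every starting point with a positive definite Hessian.*

*Proof* At iteration $k$, put $\phi(t):=f(x^{(k)}+tu^{(k)})$ and $d_k:=-\phi'(0)>0$. Let $L_k$ be the first of the numbers $1,2,4,\dots$ with $\phi(L_k)>\phi(0)$. The initial level set is bounded, so $L_k\le L$ for some $L$ independent of $k$.

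Test the positive rationals $t$ in a fixed order, and accept the first one with

$$-\tfrac34d_k<\phi'(t)<-\tfrac14d_k,\qquad\phi''(t)>\frac{d_k}{2L_k},\qquad\nabla^2f(x^{(k)}+tu^{(k)})\succ0. \tag{16}$$

The first condition defines an open subinterval of $(0,L_k)$. By the mean value theorem, the second holds on a nonempty open part of it. By assumption, the third holds on a nonempty open part of that set. So the search terminates. By convexity, the accepted step satisfies the Wolfe conditions with $c_1=\frac14$ and $c_2=\frac34$. If the run does not stop, (3) gives $d_k\to0$.

Suppose that the iterates do not converge to the minimizer. As the function values decrease, $\|\nabla f(x^{(k)})\|\ge c>0$ for all $k$. Let $g$ and $H$ be the gradient and Hessian at $x^{(k+1)}$, let $M$ bound $\|\nabla^2f\|$, and write $u=u^{(k)}$ and $v=u^{(k+1)}$. We have $Hv=-\mu g$ for some $\mu>0$, and

$$\mu^2c^2\le\|Hv\|^2\le M\,v^THv=M\mu\, d_{k+1}.$$

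Hence $v^THv=\mu d_{k+1}\le Md_{k+1}^2/c^2$.

Moreover, $|g^Tu|\le d_k$ and $|g^Tv|=d_{k+1}$. In the plane this implies that $u$ is within $O(d_k+d_{k+1})$ of $v$ or of $-v$. With (16) we obtain

$$\frac{d_k}{2L}<u^THu=O\big(d_k^2+d_{k+1}^2\big).$$

For all large $k$ this forces $d_{k+1}>d_k$, which contradicts $d_k\to0$. ∎

Thus, in two variables, the failure in Theorem 1 is caused by a lack of information: no finite number of function values and gradients reliably identifies a point with a usable Hessian.

Theorem 1 covers finitely terminating approximations of the exact line search, but not the exact line search itself, and it does not cover nonmonotone searches. The construction gives no control over the modulus of continuity of $\nabla^2f$, so no claim is made for smoother classes of functions. We also leave open whether Hessians at trial points suffice for strictly convex $C^2$ functions of three or more variables.
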